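\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sig}{\mathfrak{S}}
\newcommand{\Nmin}{N_{\min}}
\newcommand{\Nmax}{N_{\max}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem*{thmintro}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}

\title[Generic imperfections]{Generic imperfections, saddle-node counts,
and the rarity of minimal models for the standard representation of $S_k$}
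\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Arjevani and Field broke the symmetry of the generic $S_k$-equivariant
steady-state bifurcation so as to create as few saddle-nodes as possible. We
ask what happens when the perturbation is not specially chosen. For every
$k\ge3$, we describe the solution set of a generic smooth unfolding, find the
exact maximum number of saddle-nodes, and find the exact minimum number of
solution curves that pass through without bifurcating. The maximum is
asymptotic to $\sqrt{2k/\pi}$ times the count for the minimal model.
Minimality is shown to be equivalent to a single inequality. A perturbation in
a uniformly random direction is minimal with probability
$((c+o(1))/k)^{k/2}$, where $c=54e/\pi$ for $k$ odd and $c=2e/\pi$ for $k$
even. Nevertheless, its number of saddle-nodes typically exceeds the minimum
only by the fraction $(1+o(1))/(\pi\sqrt{2\log k})$.
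\end{abstract}

\maketitle

\section{Introduction}

A small loss of symmetry splits the generic bifurcation on the standard
representation of the symmetric group $S_k$ into exponentially many
saddle-node bifurcations. We determine how their number depends on the
perturbation. The introduction first explains the question and its relation to
earlier work, and then summarizes the results.

\subsection{Motivation and background}
Let $k\ge 3$ and let $S_k$ act on $V=\{\xx\in\R^k \mid \sum_i x_i=0\}$ by
permuting coordinates. To second order, a generic equivariant bifurcation on
$V$ is
\[
\xx'=\lambda\xx-Q(\xx),\qquad Q(\xx)_i=x_i^2-\tfrac1k\|\xx\|^2 .
\]
For even $k$, one cubic coefficient also matters. Field \&
Richardson~\cite{FR} found the solution branches and their indices. Including
the two trivial ones, there are $2^k$ branches. See~\cite{FHKK} for the global
dynamics of the symmetric cubic equations.

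Arjevani \& Field~\cite{AF} proposed this bifurcation as a mechanism for the
creation of spurious minima in shallow neural networks, and asked how simple
it can become once the symmetry is broken. Set
\[
\ell=[k/2],\qquad b=\binom{k-1}{\ell},\qquad \Nmin=2^{k-1}-b .
\]
They showed that a perturbation whose only bifurcations are saddle-nodes has
at least $\Nmin$ of them. It also has at most $b$ \emph{crossing curves}, that
is, curves of hyperbolic equilibria running from $\lambda<0$ to $\lambda>0$.
They attained both bounds by perturbing along the axis fixed by $S_{k-1}$, and
called the result a \emph{minimal model}.

The asymmetry of an actual system has no reason to point along that axis.
\emph{Is the minimal model what one should expect to see, and if not, how far
from it can a generic perturbation be?} As far as we know, this question has
not been considered. The usual approach would be through a universal
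unfolding~\cite{GS}, which is regarded in~\cite{AF} as impractical for large
$k$. We avoid it by showing that, generically, the answer depends only on one
vector, the \emph{imperfection} $\eta\in V$, which is the constant term of the
perturbation. The leading role of this term is familiar in structural
mechanics, where worst and random imperfections are studied for their effect
on the critical load~\cite{IM}.

Our reduction leads to signed sums of square roots. Such sums are well known
from the finite Kuramoto model~\cite{MS}. In that setting, Coss \emph{et
al.}~\cite{CHHM} use them to locate and count equilibria at fixed parameters,
and Yagasaki~\cite{Ya} obtains exponential lower bounds on the number of
bifurcations for evenly spaced frequencies.

\subsection{Outline of paper and main results}
In Section~\ref{sec:red} we define \emph{regular} imperfections. These include
an open and dense subset of $V$ of full measure. If a smooth unfolding has
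regular imperfection $\eta$, its equilibria near the origin form $2^{k-1}$
arcs and bifurcate only through saddle-nodes (Theorem~\ref{thm:red}). The
unfolding need not be gradient or have any symmetry. The number $N(\eta)$ of
saddle-nodes and the number $X(\eta)$ of crossing curves depend only on
$\eta$.

Section~\ref{sec:bounds} gives the extreme values of these numbers. The bounds
$\Nmin$ and $b$ below are those of~\cite{AF}, and the other two are new.

\begin{thmintro}
For every $k\ge3$ and every regular $\eta$,
\[
2^{k-1}-b\le N(\eta)\le(2\ell+1)b-2^{k-1},\qquad
2^{[(k-1)/2]}\le X(\eta)\le b .
\]
Each of the four bounds is attained on a non-empty open set.
\end{thmintro}

For $k=17$, where the minimal model has 52,666 saddle-nodes and 12,870
crossing curves, an open set of imperfections gives 153,254 saddle-nodes and
256 crossing curves.

In Section~\ref{sec:min} we characterize the imperfections for which
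$N(\eta)=\Nmin$ and measure the set they form. If $k$ is even and
$\eta_1>\eta_2\ge\dots\ge\eta_k$, the condition is simply
$\eta_2+\dots+\eta_{\ell+1}<0$. Section~\ref{sec:rand} treats typical
imperfections. Together, the two sections prove the following.

\begin{thmintro}
Let $\eta$ be uniformly distributed on the unit sphere of $V$, and let
$k\to\infty$.
\begin{enumerate}
\item $\Prob(N(\eta)=\Nmin)=((c+o(1))/k)^{k/2}$, where $c=54e/\pi$ for $k$ odd
and $c=2e/\pi$ for $k$ even.
\item With probability tending to $1$,
\[
\frac{N(\eta)}{\Nmin}=1+\frac1{\pi\sqrt{2\log k}}+O\big((\log k)^{-2/3}\big),
\qquad \frac{X(\eta)}{b}\le\frac{\log k}{\sqrt k}.
\]
\end{enumerate}
\end{thmintro}

Thus minimal models are very rare. They predict the typical number of
saddle-nodes to leading order, but almost all of their crossing curves are
typically lost.

\section{Generic forced symmetry breaking}\label{sec:red}

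\subsection{Preliminaries and notation}
Let $\one=(1,\dots,1)$ and let $P:\R^k\to V$ be the orthogonal projection.
Vectors are multiplied coordinatewise, so $Q(\xx)=P(\xx^2)$. We identify
$V\times\R$ with $\R^k$ by setting $\yy=\xx-\frac\lambda2\one$. Then
\begin{equation}\label{eq:y}
\lambda=-\frac2k\sum_i y_i,\qquad \lambda\xx-Q(\xx)=-P(\yy^2).
\end{equation}
For a family of vector fields, $D$ denotes the derivative in $(\xx,\lambda)$
and $D_\xx$ the derivative in $\xx$.

\begin{Def}
A smooth equivariant family $f:V\times\R\to V$ with
$D_\xx f(0,\lambda)=\lambda I$ is \emph{generic} if
\begin{enumerate}
\item the quadratic part of $f(\cdot,0)$ is $-Q$;
\item for $k$ even, the cubic part $T$ of $f(\cdot,0)$ satisfies
$T(\mathbf e)=\beta\mathbf e$ with $\beta\neq0$, where $\mathbf e$ is a unit
vector with isotropy $S_\ell\times S_\ell$.
\end{enumerate}
An \emph{unfolding} of $f$ is a $V$-valued map $K_\mu(\xx,\lambda)$, smooth in
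$(\xx,\lambda,\mu)$, with $K_0=f$. Its \emph{imperfection} is
$\eta=-\partial_\mu K_\mu(0,0)|_{\mu=0}$.
\end{Def}

Any non-zero quadratic equivariant becomes $-Q$ after rescaling $\xx$, so
these are the usual genericity conditions~\cite{FR,AF}. We take $\mu>0$.
Reversing the sign of $\mu$ replaces $\eta$ by $-\eta$.

Call a zero of $K_\mu$ \emph{tame} if $DK_\mu$ is onto there and at most one
eigenvalue of $D_\xx K_\mu$, counted with multiplicity, lies on the imaginary
axis. This is an open condition on the derivative, and such an eigenvalue can
only be $0$. Near a tame zero the zero set is a smooth curve, and
$\ker D_\xx K_\mu=\ker DK_\mu\cap\ker d\lambda$. Hence a tame zero is
hyperbolic iff it is not a critical point of $\lambda$ on the curve. It is a
\emph{saddle-node} iff it is a non-degenerate critical point.

For a sign vector $\eps\in\{\pm1\}^k$, put $s_j(\eps)=\eps_1+\dots+\eps_j$,
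and call $\eps$ \emph{balanced} if $s_k(\eps)=0$. Let
\[
\Sig=\{\sigma\in\{\pm1\}^k\mid\sigma_1=1\},\qquad
\bar\sigma=(1,-\sigma_2,\dots,-\sigma_k),
\]
so that $s_j(\sigma)+s_j(\bar\sigma)=2$. Call $\sigma\in\Sig$ \emph{central}
if $0\le s_k(\sigma)\le2$. There are $b$ central vectors for $k$ odd and $2b$
for $k$ even. Exactly half of the other elements of $\Sig$ have $s_k<0$.

\subsection{Constant perturbations}
Consider
\[
f^\eta(\xx,\lambda)=\lambda\xx-Q(\xx)-\eta=-P(\yy^2+\eta).
\]
Suppose that the largest coordinate of $\eta$ occurs only once. Unless stated
otherwise, coordinates are ordered so that $\eta_1>\eta_2\ge\dots\ge\eta_k$.
Set $a_i=\eta_1-\eta_i$. For $i\ge2$ and $\sigma\in\Sig$, define
\[
u_i(r)=\frac r{\sqrt{r^2+a_i}},\qquad
h_\sigma(r)=1+\sum_{i\ge2}\sigma_iu_i(r).
\]

\begin{lemma}\label{lem:model}
The zero set of $f^\eta$ is the disjoint union, over $\sigma\in\Sig$, of the
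curves
\[
\Gamma_\sigma:\quad y_1=r,\quad y_i=\sigma_i\sqrt{r^2+a_i}\ \ (i\ge2),
\qquad r\in\R .
\]
On $\Gamma_\sigma$ we have $d\lambda/dr=-\frac2kh_\sigma(r)$ and
$\|\yy\|^2=k(r^2+\eta_1)$. The map $D_\xx f^\eta$ is symmetric, with quadratic
form $-2\sum_iy_iv_i^2$ on $V$, and every zero is tame.
\end{lemma}

\begin{proof}
The equation $f^\eta=0$ says that $y_i^2+\eta_i$ is independent of $i$. This
gives the curves, and the two formulas follow from \eqref{eq:y} and
$\sum\eta_i=0$. We have $Df^\eta(\vv)=-2P(\yy\vv)$ for $\vv\in\R^k$, which is
onto because $y_i\ne0$ for $i\ge2$. Its restriction to $V$ is $D_\xx f^\eta$.
This restriction is symmetric and has kernel of dimension at most one.
\end{proof}

Let $Z(\sigma)$ be the number of positive zeros of $h_\sigma$. Since
$h_\sigma(0)=1$ and $h_\sigma(-r)=h_{\bar\sigma}(r)$, the function $\lambda$
has $Z(\sigma)+Z(\bar\sigma)$ critical points on $\Gamma_\sigma$. For $r>0$
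and $t=r^2+\eta_1$,
\begin{equation}\label{eq:F}
h_\sigma(r)=rF_\sigma(t),\qquad
F_\sigma(t)=\sum_{i=1}^k\frac{\sigma_i}{\sqrt{t-\eta_i}} .
\end{equation}

\begin{Def}
The vector $\eta\in V$ is \emph{regular} if its largest coordinate occurs only
once, all real zeros of all the $h_\sigma$ are simple, and
$\langle\eps,\eta\rangle\ne0$ for every balanced $\eps$.
\end{Def}

Regularity and the numbers $Z(\sigma)$ are unchanged if we multiply $\eta$ by
a positive number or add a multiple of $\one$. We may therefore allow
$\eta\in\R^k$ when computing them.

The non-regular vectors form a semialgebraic set. Since
$\partial F_\sigma/\partial\eta_1\ne0$, parametric transversality shows that
this set has measure zero. It is therefore also nowhere dense.

\subsection{The reduction theorem}
Let $W_\rho=\{\|\yy\|\le\rho\sqrt k\}$. In the coordinates $\yy$, the $2^k$
solution branches of a generic family are tangent to the rays through the sign
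vectors, and we label the branches accordingly. Put $e(\eps)=1$ if $\eps$ is
balanced and $\beta\langle\eps,\eta\rangle<0$, and $e(\eps)=0$ otherwise.

\begin{thm}\label{thm:red}
Let $K_\mu$ be an unfolding of a generic family, with regular imperfection
$\eta$. For each sufficiently small $\rho>0$ there is $\mu_0>0$ such that the
following hold for $0<\mu<\mu_0$.
\begin{enumerate}
\item The zero set of $K_\mu$ in $W_\rho$ is a disjoint union of smooth arcs
$\Gamma^\mu_\sigma$, $\sigma\in\Sig$. The arc $\Gamma_\sigma^\mu$ joins the
perturbations of the branches $\sigma$ and $-\bar\sigma$.
\item There are exactly $Z(\sigma)+Z(\bar\sigma)+e(\sigma)+e(-\bar\sigma)$
saddle-nodes on $\Gamma_\sigma^\mu$. All its other points are hyperbolic.
\item An arc without saddle-nodes is a crossing curve: it joins a backward
branch to a forward branch.
\end{enumerate}
\end{thm}

\begin{proof}
Write $K_\mu(\yy)=f(\yy)+\mu K^1(\yy,\mu)$, so that $K^1(0,0)=-\eta$, and put
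$R=\|\yy\|/\sqrt k$. For a small constant $q_0>0$, we divide $W_\rho$ along
the sphere $R^2=\mu/q_0$.

\emph{The outer region.} Set $\yy=R\ww$, where $\|\ww\|^2=k$, and $\mu=qR^2$.
The map
\[
G(\ww,q,R)=R^{-2}K_\mu(\yy)=R^{-2}f(R\ww)+qK^1(R\ww,qR^2)
\]
is smooth up to $R=0$, and $G(\ww,q,0)=-P(\ww^2)-q\eta$. The zeros of
$G(\cdot,0,0)$ on the sphere are the sign vectors $\eps$. They are
non-degenerate, since the kernel of $\vv\mapsto P(\eps\vv)$ is the normal line
$\R\eps$. By compactness and the implicit function theorem, for $(q,R)$ in a
small rectangle $[0,q_0]\times[0,\rho_0]$ the zeros of $G$ are given by $2^k$
smooth functions $\ww_\eps(q,R)$. Taking $q=0$ gives the branches of $f$. For
$\rho\le\rho_0$, the zero set of $K_\mu$ in $\sqrt{\mu/q_0}\le R\le\rho$
consists of the curves $\yy=R\,\ww_\eps(\mu/R^2,R)$, and $DK_\mu$ is onto
along them.

On such a curve, $-(2R)^{-1}D_\xx K_\mu$ is within $O(q+R)$ of the map
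$\vv\mapsto P(\eps\vv)$ of $V$. This map is $\pm I$ if $\eps=\pm\one$. If
$\eps$ has $p$ positive entries, where $0<p<k$, its eigenvalues are
\begin{equation}\label{eq:spec}
1\ \ (p-1\text{ times}),\qquad -1\ \ (k-p-1\text{ times}),\qquad 1-2p/k .
\end{equation}
So all these zeros are tame if the rectangle is small.

Let $\Lambda(q,R)=-\frac2k\langle\ww_\eps(q,R),\one\rangle$. Along the curve,
$\lambda=R\Lambda$ and $R\,dq/dR=-2q$. Hence
\[
\frac{d\lambda}{dR}=H(q,R),\qquad H=\Lambda-2q\Lambda_q+R\Lambda_R .
\]
If $\eps$ is not balanced, then $H(0,0)=\Lambda(0,0)\ne0$, and after shrinking
the rectangle $\lambda$ has no critical point.

Suppose that $\eps$ is balanced, so that $\Lambda=c_1q+c_2R+O((q+R)^2)$. At
$R=0$, the coordinates of $\ww_\eps$ are $\eps_i\sqrt{1-q\eta_i}$, which gives
$c_1=\langle\eps,\eta\rangle/k$. At $q=0$, uniqueness and equivariance force
$\xx$ to lie on the axis $\R\eps$. Some permutation maps $\eps$ to $-\eps$, so
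\[
f(s\eps,\lambda)=s\big(\lambda+k\beta s^2+O(|\lambda|s^2+s^4)\big)\eps .
\]
Since $R^2=s^2+\lambda^2/4$, we obtain $c_2=-k\beta$. Both coefficients are
non-zero, and along the curve
\begin{align*}
H&=-c_1q+2c_2R+O((q+R)^2),\\
R\,dH/dR&=2c_1q+2c_2R+O((q+R)^2).
\end{align*}
Shrink the rectangle again. If $c_1c_2<0$, the first line shows that $H\ne0$
on the curve. If $c_1c_2>0$, the second shows that $dH/dR\neq0$. In that case,
as $\mu\to0$ the values of $H$ at the two ends tend to $H(q_0,0)$ and
$H(0,\rho)$, which have opposite signs. Thus the curve carries exactly
$e(\eps)$ critical points of $\lambda$, and any such point is non-degenerate.

\emph{The inner region.} We may assume that $1/q_0>r^2+\eta_1$ for $r=0$ and
for every real zero $r$ of every $h_\sigma$. As $\mu\to0$, the maps
$\mu^{-1}K_\mu(\sqrt\mu\,\yy)$ converge to $f^\eta$, with all derivatives, on
the ball $\|\yy\|^2\le k/q_0$. By Lemma~\ref{lem:model}, each $\Gamma_\sigma$
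meets this ball in an arc of tame zeros, transverse to the boundary. The
interior of the arc contains all $Z(\sigma)+Z(\bar\sigma)$ critical points of
$\lambda$, and these are non-degenerate. All these properties persist for
small $\mu$. The ends of the arc lie in the directions $\ww_\sigma(q_0,0)$ and
$\ww_{-\bar\sigma}(q_0,0)$. Joining the two regions proves (1) and (2).

On an arc without saddle-nodes, $\lambda$ is strictly monotone. It is
$O(\sqrt\mu)$ in the inner region, while its values at the two ends have
non-zero limits as $\mu\to0$. These values therefore have opposite signs,
which proves (3).
\end{proof}

Let $X_0$ be the number of $\sigma\in\Sig$ with $Z(\sigma)=Z(\bar\sigma)=0$.
Since $h_\sigma(r)\to s_k(\sigma)$ as $r\to\infty$, every such $\sigma$ is
central.

\begin{cor}\label{cor:count}
The numbers of saddle-nodes and crossing curves are
\[
N(\eta)=2\sum_{\sigma\in\Sig}Z(\sigma)+
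\begin{cases}0,&k\text{ odd},\\ b,&k\text{ even},\end{cases}
\qquad
X(\eta)=\begin{cases}X_0,&k\text{ odd},\\ X_0/2,&k\text{ even}.\end{cases}
\]
\end{cor}

\begin{proof}
For $k$ odd there are no balanced vectors. For $k$ even there are $2b$, and
each satisfies $e(\eps)+e(-\eps)=1$. A pair $\{\sigma,\bar\sigma\}$ of central
vectors has one balanced member, say $\sigma$. The only balanced ends of
$\Gamma_\sigma^\mu$ and $\Gamma_{\bar\sigma}^\mu$ are then $\sigma$ and
$-\sigma$ respectively. So exactly one of these two arcs has a saddle-node in
the outer region.
\end{proof}

The behaviour of sinks and sources is the same for all regular imperfections.

\begin{cor}\label{cor:sink}
Let $\lambda_*=\frac2k\min_{r\in\R}\big(r+\sum_{i\ge2}\sqrt{r^2+a_i}\big)>0$.
The sinks of $K_\mu$ in $W_\rho$ form a single curve, which ends in a
saddle-node as $\lambda$ increases to $-(\lambda_*+o(1))\sqrt\mu$. The sources
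form a single curve, which begins at $\lambda=(\lambda_*+o(1))\sqrt\mu$.
\end{cor}

\begin{proof}
If $\sigma_j=-1$, then $y_1+y_j<0$ on $\Gamma_\sigma$, so $D_\xx f^\eta$ has a
positive eigenvalue there. Together with \eqref{eq:spec}, this shows that
sinks can occur only on $\Gamma_\one^\mu$. The function $h_\one$ increases
strictly from $2-k$ to $k$, so this arc has one saddle-node, at the stated
value of $\lambda$. One end of the arc consists of sinks and, by
\eqref{eq:spec}, the other consists of saddles. For sources, reverse the sign
of $\yy$ in this argument.
\end{proof}

\begin{rem}
The models in~\cite{AF} have $a_2=\dots=a_k$ and are cut off outside a
neighbourhood of the origin. Away from the origin the branches of $f$ are
hyperbolic, so for small $\mu$ a fixed cut-off does not affect the counts.
\end{rem}

\section{Sharp bounds for saddle-nodes and crossing curves}\label{sec:bounds}

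\subsection{Statement of the theorem}
Set $\Nmax=(2\ell+1)b-2^{k-1}$.

\begin{thm}\label{thm:bounds}
Let $k\ge3$.
\begin{enumerate}
\item If $\eta$ is regular, then $\Nmin\le N(\eta)\le\Nmax$ and
$2^{[(k-1)/2]}\le X(\eta)\le b$.
\item For regular $\eta$ near $P(1,0,\dots,0)$, we have $N(\eta)=\Nmin$ and
$X(\eta)=b$.
\item For regular $\eta$ near $P(-16,-16^2,\dots,-16^k)$, we have
$N(\eta)=\Nmax$ and $X(\eta)=2^{[(k-1)/2]}$.
\item For $k$ odd, the values of $N$ are exactly $\Nmin,\Nmin+4,\dots,\Nmax$.
\end{enumerate}
\end{thm}

\begin{exam}
By Stirling's formula, $\Nmax/\Nmin\sim\sqrt{2k/\pi}$. Some values follow.
\[
\begin{array}{c|cccccc}
k&3&4&5&6&7&17\\\hline
\Nmin&2&5&10&22&44&52666\\
\Nmax&2&7&14&38&76&153254\\
\max X&2&3&6&10&20&12870\\
\min X&2&2&4&4&8&256
\end{array}
\]
\end{exam}

\subsection{Sign changes}
Let $v(\sigma)$ be the number of sign changes in the sequence
$s_1(\sigma),\dots,s_k(\sigma)$, ignoring zero terms. The next lemma is a form
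of Laguerre's extension of Descartes' rule of signs (cf.~\cite[Part~V]{PS}).
We include the classical argument.

\begin{lemma}\label{lem:lag}
The function $h_\sigma$ has at most $v(\sigma)$ positive zeros, counted with
multiplicity.
\end{lemma}

\begin{proof}
Put $S(a)=\sum_{a_i\le a}\sigma_i$, where $a_1=0$. This step function equals
$1$ for small $a>0$ and has at most $v(\sigma)$ sign changes. For $x>0$,
\[
F_\sigma(\eta_1+x)=\frac12\int_0^\infty S(a)(x+a)^{-3/2}\,da .
\]
More generally, let $S\ne0$ be piecewise polynomial with $v$ sign changes, let
$\gamma>0$, and suppose that $I(x)=\int_0^\infty S(a)(x+a)^{-\gamma}da$
converges absolutely. We show that $I$ has at most $v$ positive zeros. This is
clear for $v=0$. If $S$ changes sign at $c$, then
\[
\frac d{dx}\big[(x+c)^\gamma I(x)\big]
=\gamma(x+c)^{\gamma-1}\int_0^\infty(a-c)S(a)(x+a)^{-\gamma-1}da ,
\]
and $(a-c)S(a)$ has $v-1$ sign changes. Induction and Rolle's theorem complete
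the proof.
\end{proof}

The sum of the $v(\sigma)$ is a standard random walk computation
(cf.~\cite[Chap.~III]{Fe}).

\begin{lemma}\label{lem:walk}
We have $2\sum_{\sigma\in\Sig}v(\sigma)=kb-2^{k-1}$. Exactly $2^\ell$ elements
of $\Sig$ satisfy $v(\sigma)=v(\bar\sigma)=0$.
\end{lemma}

\begin{proof}
Put $n=[(k-1)/2]$. Sign changes correspond to indices $1\le j\le n$ with
$s_{2j}=0$ and $\sigma_{2j+1}=\sigma_{2j}$. For given $j$, this occurs for the
fraction $\frac12\binom{2j}j4^{-j}$ of $\Sig$. Hence
\[
2\sum_\sigma v(\sigma)=2^{k-1}\sum_{j=1}^n\binom{2j}j4^{-j}
=2^{k-1}\left((2n+1)\binom{2n}n4^{-n}-1\right),
\]
where the second equality follows by induction on $n$. For either parity of
$k$, the right side is $kb-2^{k-1}$.

Next, $v(\sigma)=v(\bar\sigma)=0$ iff $0\le s_j(\sigma)\le2$ for all $j$. This
forces $s_j=1$ for $j$ odd, and leaves two choices for each even $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds}}
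(1) If $s_k(\sigma)<0$, then $Z(\sigma)\ge1$. Counting these $\sigma$ and
using Corollary~\ref{cor:count} gives $N\ge\Nmin$, with equality iff
\begin{equation}\label{eq:min}
Z(\sigma)=1\text{ when }s_k(\sigma)<0,\qquad
Z(\sigma)=0\text{ when }s_k(\sigma)\ge0 .
\end{equation}
Only central vectors contribute to $X_0$, so $X\le b$. The other two bounds
follow from Corollary~\ref{cor:count} and Lemmas~\ref{lem:lag}
and~\ref{lem:walk}.

(2) This follows from the criterion in the next section, whose proof uses only
part (1). See Remark~\ref{rem:near}.

(3) Take $\eta_i=-16^i$ and $t_j=4\cdot16^j$ for $1\le j\le k$. Then
$\sqrt{t_j}\,F_\sigma(t_j)=\sum_i\sigma_i(1+16^{i-j}/4)^{-1/2}$, and so
\[
\big|\sqrt{t_j}\,F_\sigma(t_j)-s_j(\sigma)\big|
\le\sum_{i\le j}\frac{16^{i-j}}8+\sum_{i>j}2\cdot4^{j-i}
<\frac2{15}+\frac23<1 .
\]
The left side remains less than $1$ for nearby $\eta$. Thus $F_\sigma(t_j)$
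has the sign of $s_j(\sigma)$ whenever the latter is non-zero. Hence
$Z(\sigma)\ge v(\sigma)$, and Lemma~\ref{lem:lag} is sharp for all $\sigma$
simultaneously.

(4) For $k$ odd, $s_k(\sigma)\ne0$, so $Z(\sigma)$ is odd iff $s_k(\sigma)<0$.
Hence $N\equiv\Nmin \pmod 4$.

Let $\Omega$ be the convex set of $\eta\in\R^k$ with $\eta_1>\eta_i$ for all
$i\ge2$. Let $\Delta\subset\Omega$ be the set of non-regular vectors. Locally
uniformly in $\eta$, the positive zeros of $h_\sigma$ stay away from $0$ and
$\infty$. So $Z(\sigma)$ can change only through a multiple zero. Let
$\Delta'\subset\Delta$ be the semialgebraic set on which either there are two
distinct pairs $(\sigma,t)$ with $F_\sigma(t)=F'_\sigma(t)=0$, or some zero
has multiplicity at least three.

We claim that $\dim\Delta'\le k-2$. Otherwise, by semialgebraic selection and
stratification~\cite{BCR}, $\Delta'$ contains a smooth hypersurface on which
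the zeros in question are smooth functions $t(\eta)$, with the corresponding
$\sigma$ fixed. Differentiate $F_\sigma(t(\eta))=0$ along the hypersurface.
Since $F_\sigma'=0$, we find that $(\sigma_i(t-\eta_i)^{-3/2})_i$ is a normal
vector. Its direction determines $\sigma$, and the ratio of its first two
entries determines $t$. So there cannot be two pairs. At a zero of
multiplicity at least three, the same argument applied to $F'_\sigma$ gives
the normal vector $(\sigma_i(t-\eta_i)^{-5/2})_i$, which is not parallel to
the first. This proves the claim.

A generic segment joining the open sets in (2) and (3) therefore misses
$\Delta'$ and meets $\Delta$ in finitely many points. At each such point, one
$Z(\sigma)$ changes by $0$ or $\pm2$ and the others are unchanged. So $N$
passes from $\Nmin$ to $\Nmax$ in steps of $\pm4$. \qed

\section{Imperfections that give minimal models}\label{sec:min}

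\subsection{A criterion for minimality}
Condition \eqref{eq:min} involves $2^{k-1}$ functions, but it is enough to
examine one of them. Define $\sigma^*\in\Sig$ by $\sigma_i^*=-1$ iff
$2\le i\le\ell+1$.

\begin{thm}\label{thm:crit}
For regular $\eta$, the following are equivalent.
\begin{enumerate}
\item $N(\eta)=\Nmin$.
\item $X(\eta)=b$.
\item $Z(\sigma^*)=0$. That is, for all $t>\eta_1$,
\[
\sum_{i=2}^{\ell+1}\frac1{\sqrt{t-\eta_i}}
<\frac1{\sqrt{t-\eta_1}}+\sum_{i=\ell+2}^k\frac1{\sqrt{t-\eta_i}} .
\]
\end{enumerate}
If $k$ is even, these conditions hold iff $\eta_2+\dots+\eta_{\ell+1}<0$.
\end{thm}

\begin{proof}
Since $s_k(\sigma^*)\in\{0,1\}$, each of (1) and (2) implies (3).

Assume (3). For $r>0$ we have $1>u_2\ge\dots\ge u_k>0$. If $s_k(\sigma)\ge0$,
then $\sigma$ has at most $\ell$ negative entries, and so
$h_\sigma\ge h_{\sigma^*}>0$ on $(0,\infty)$. (Sign vectors are compared in a
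similar way in~\cite[\S3.2]{CHHM}.) This proves (2) and the second half of
\eqref{eq:min}.

Now let $s_k(\sigma)<0$, and let $r>0$ be a zero of $h_\sigma$. We show that
$h'_\sigma(r)<0$. The zero is then unique, and (1) follows. All sums below are
over $i\ge2$. Put $m=u_{\ell+1}(r)$. Then
\begin{equation}\label{eq:median}
h_{\sigma^*}(r)=1-\sum|u_i-m|-(2\ell+1-k)m .
\end{equation}
So the numbers $c_i=-\sigma_i(u_i-m)$ satisfy $\sum|c_i|<1$. From
$\sum\sigma_iu_i=-1$ and $\sum\sigma_i\le-2$, we also get $\sum c_i\le1-2m$.
Adding these inequalities gives $\sum\max(c_i,0)<1-m$. Since
$ru_i'=u_i-u_i^3$,
\begin{align*}
rh'_\sigma(r)&=(1-m^2)\sum\sigma_iu_i+\sum u_i(u_i+m)c_i\\
&\le-(1-m^2)+(1+m)\sum\max(c_i,0)<0 .
\end{align*}

Finally, let $k$ be even. Then $v(\sigma^*)=1$, so by Lemma~\ref{lem:lag},
(3) holds iff $F_{\sigma^*}(t)>0$ for large $t$. As $\sigma^*$ is balanced,
\[
F_{\sigma^*}(t)=\tfrac12\langle\sigma^*,\eta\rangle t^{-3/2}+O(t^{-5/2}),
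\]
and $\langle\sigma^*,\eta\rangle=-2(\eta_2+\dots+\eta_{\ell+1})\neq0$.
\end{proof}

\begin{rem}\label{rem:near}
For $i\ne1,\ell+1$, put $\delta_i=a_i/a_{\ell+1}-1$. With $m=u_{\ell+1}$, we
have $u_i=m(1+(1-m^2)\delta_i)^{-1/2}$. By \eqref{eq:median} for $k$ odd, and
by the sign of $\langle\sigma^*,\eta\rangle$ for $k$ even, the criterion
becomes
\begin{align}
\sum_i m\big|(1+(1-m^2)\delta_i)^{-1/2}-1\big|&<1
\ \text{ for all }m\in(0,1)&&(k\text{ odd}),\label{eq:odd}\\
\sum_i|\delta_i|&<1&&(k\text{ even}).\label{eq:even}
\end{align}
Both conditions hold for small $\delta$. This proves
Theorem~\ref{thm:bounds}(2).
\end{rem}

\subsection{The proportion of minimal directions}

\begin{thm}\label{thm:prob}
Let $p_k$ be the proportion of the unit sphere of $V$ on which $N=\Nmin$. Then
\[
p_k=\left(\frac{2eL^2+o(1)}{\pi k}\right)^{k/2},\qquad
L=\begin{cases}3\sqrt3,&k\text{ odd},\\1,&k\text{ even}.\end{cases}
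\]
\end{thm}

\begin{proof}
Almost every $\eta$ is regular and has distinct coordinates. There are
$k(k-1)$ choices for the positions of the largest and the $(\ell+1)$st largest
coordinates. Put these in the first two places and leave the other $n=k-2$
coordinates unordered. Then $\eta=aP(1,0,-\delta)$, where $a>0$ and
$\delta\in(-1,\infty)^n$ has exactly $\ell-1$ negative entries. Let
$\mathcal D$ be the set of such $\delta$ satisfying \eqref{eq:odd} or
\eqref{eq:even}, according to the parity of $k$.

The map $(a,\delta)\mapsto\eta$ has Jacobian $a^{k-2}/\sqrt k$. Computing the
volume of the corresponding part of the unit ball gives
\[
p_k=\frac{(k-1)\sqrt k}{\omega}\int_{\mathcal D}J^{-(k-1)/2}d\delta,\qquad
J=1+\|\delta\|^2-\frac1k\Big(1-\sum\delta_i\Big)^2 .
\]
Here $\omega=((2\pi e+o(1))/k)^{k/2}$ is the area of the unit sphere of $V$.
It suffices to show that the integral equals $((2eL+o(1))/k)^k$. Factors
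polynomial in $k$ are absorbed by the $o(1)$.

\emph{Lower bound.} Fix $0<L'<L$. Consider those $\delta$ which have $\ell-1$
negative entries and satisfy $\sum|\delta_i|\le L'$ and
$\max|\delta_i|\le k^{-1/2}$. For large $k$ they belong to $\mathcal D$. This
is clear for $k$ even. For $k$ odd, the sum in \eqref{eq:odd} is at most
$(1+o(1))\frac12m(1-m^2)L'$, uniformly in $m$, and
$\max_m\frac12m(1-m^2)=1/(3\sqrt3)$.

The set $\sum|\delta_i|\le L'$ has volume $(2L')^n/n!$. The bound on
$\max|\delta_i|$ removes at most the fraction $n(1-k^{-1/2}/L')^n=o(1)$ of it.
The sign condition retains the fraction $\binom n{\ell-1}2^{-n}\ge1/k$ of what
is left. On the resulting set, $J\le1+Lk^{-1/2}$. Stirling's formula gives the
lower bound on letting $L'\to L$.

\emph{Upper bound.} For $k$ even, $\mathcal D$ has volume at most $2^n/n!$ and
$J\ge1-4/k$ on $\mathcal D$, which suffices.

For $k$ odd, take $m=1/\sqrt3$ in \eqref{eq:odd}. This gives
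$\sum\varphi(\delta_i)<1$, where
\[
\varphi(x)=3^{-1/2}\big|(1+2x/3)^{-1/2}-1\big|=|x|/L+O(x^2).
\]
Since $\varphi>1/2$ on $[100,\infty)$, all entries of $\delta$ except the
largest, $\delta_*$, lie in $[-1,100]$. On that interval $\varphi(x)/|x|$ has
a positive lower bound, so the absolute values of these entries have bounded
sum. Consequently, for large $k$ and absolute constants $C,C'$,
\[
J\ge(1-C/k)(1+\delta_*^2),\qquad J^{-(k-1)/2}\le C'(1+\delta_*^2)^{-1}.
\]
Integrate over $\delta_*$. For the other entries, bound the indicator function
of $\sum\varphi(\delta_i)<1$ by $\exp(k-k\sum\varphi(\delta_i))$. The integral
is then at most
\[
nC'\pi e^k\Big(\int_{-1}^{100}e^{-k\varphi(x)}dx\Big)^{n-1}
=nC'\pi e^k\Big(\frac{2L+o(1)}k\Big)^{n-1}.\qedhere
\]
\end{proof}

\section{Random imperfections}\label{sec:rand}

\subsection{Statement of the theorem}

\begin{thm}\label{thm:rand}
Let $\eta$ be uniformly distributed on the unit sphere of $V$. There is an
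absolute constant $C$ such that, with probability tending to $1$ as
$k\to\infty$,
\[
\left|\frac{N(\eta)}{\Nmin}-1-\frac1{\pi\sqrt{2\log k}}\right|
\le\frac C{(\log k)^{2/3}},\qquad
X(\eta)\le\frac{\log k}{\sqrt k}\,b .
\]
\end{thm}

\subsubsection{Sketch of the proof}
We fix a typical $\eta$ and average $Z(\sigma)$ over $\sigma$. The singular
first term of $F_\sigma$ creates a zero very close to $t=\eta_1$ for about
half of the $\sigma$. These zeros account for the minimal count. Elsewhere,
after a change of variable, $F_\sigma$ is close to a random affine function of
small slope, whose zero gives the correction. To replace zeros by sign
changes, we control exceptional $\sigma$ by a Jensen-type inequality. This
device comes from the theory of random polynomials~\cite{EO}.

We use two standard probabilistic inequalities.
\begin{enumerate}
\item[(LO)] If $|c_i|\ge c>0$ for $1\le i\le n$, and the signs are independent
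and uniform, then $\sum\pm c_i$ lies in a given open interval of length $2c$
with probability at most $\binom n{[n/2]}2^{-n}\le n^{-1/2}$ \cite{Er}.
\item[(BE)] Let $Y_i$ be independent centred random vectors in $\R^d$,
$d\le2$, whose sum has invertible covariance $U$. On every convex set, the law
of $\sum Y_i$ differs from the centred Gaussian law with covariance $U$ by at
most $C\sum\E\|U^{-1/2}Y_i\|^3$ \cite{Be}.
\end{enumerate}

\subsection{Preliminary estimates}
We may replace $\eta$ by a standard Gaussian vector $g\in\R^k$, arranged in
decreasing order. Put $M=g_1$ and $w_i=g_i/M$. With probability tending to
$1$, the following hold.
\begin{enumerate}
\item[(G1)] $|M-\sqrt{2\log k}|\le1$, and $-2\le w_i\le1-M^{-3}$ for $i\ge2$.
\item[(G2)] At most $k^{4/5}$ of the $w_i$ exceed $1/2$.
\item[(G3)] $|k^{-1}\sum g_i|+|k^{-1}\sum g_i^2-1|\le k^{-1/3}$ and
$k^{-1}\sum g_i^{22}\le C$.
\end{enumerate}
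Indeed, (G1) follows from the limit laws for Gaussian extremes, by which
$M(g_1-g_2)$ converges in law to an exponential variable~\cite{LLR}. The
expected number of $g_i$ exceeding $(\sqrt{2\log k}-1)/2$ is $k^{3/4+o(1)}$,
which gives (G2). Chebyshev's inequality gives (G3).

Fix a regular $g$ with these properties, and assume that $k$ is large. Let
$\sigma$ be uniform on $\Sig$. Until further notice, $\Prob$ and $\E$ refer to
$\sigma$, and $C$ denotes absolute constants. With $z=M/t$, \eqref{eq:F} shows
that $Z(\sigma)$ is the number of zeros in $(0,1)$ of $\Xi=\theta+\Psi$, where
\[
\theta(z)=\frac1{\sqrt{k(1-z)}},\qquad
\Psi(z)=\frac1{\sqrt k}\sum_{i\ge2}\frac{\sigma_i}{\sqrt{1-zw_i}} .
\]

\begin{lemma}\label{lem:jensen}
$Z(\sigma)\le CM^5$ for every $\sigma\in\Sig$.
\end{lemma}

\begin{proof}
Put $\nu=M^{-3}/2$, and let $\mathcal B\subset\mathbb C$ be the open disc with
diameter $[-\frac14,1+\nu]$. By (G1), $\operatorname{Re}(1-zw_i)\ge\nu$ on
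$\mathcal B$ for $i\ge2$. So $\Pi(z)=k(1-z)\Psi(z)^2-1$ is holomorphic on
$\mathcal B$, with $|\Pi|\le k^3$ and $\Pi(1)=-1$. It vanishes at each zero of
$\Xi$.

The map $\psi(z)=(z+\frac14)/(1+\nu-z)$ sends $\mathcal B$ onto the right
half-plane. Hence $\phi=(\psi(1)-\psi)/(\psi(1)+\psi)$ sends $\mathcal B$ onto
the unit disc, and $\phi(1)=0$. On $[0,1]$ we have
$\nu/10\le\psi/\psi(1)\le1$, so $|\phi|\le1-\nu/10$ there. Divide $\Pi$ by the
Blaschke factors belonging to the zeros of $\Xi$ and apply the maximum
principle. This gives $1\le k^3(1-\nu/10)^{Z(\sigma)}$. Therefore
$Z(\sigma)\le60M^3\log k\le CM^5$.
\end{proof}

Put $\tau=e^{-M}$ and $T_j=\max_{[0,1]}|\Psi^{(j)}|$. Since $\tau=k^{-o(1)}$,
\begin{equation}\label{eq:theta}
|\theta^{(j)}|\le k^{-1/3}\quad\text{on }[0,1-\tau],\qquad0\le j\le10 .
\end{equation}

\begin{lemma}\label{lem:est}
Let $1\le j\le10$.
\begin{enumerate}
\item $\E T_j^2\le CM^{-2j}$.
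\item $\Prob(|\Psi(z)-c|\le x)\le C(x+k^{-1/2})$ for $z\in[0,1]$, $c\in\R$,
$x\ge0$.
\item $\Prob(|\Xi(z)|\le T_j+k^{-1/3})\le CM^{-2j/3}$ for $z\in[0,1-\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $1\le j\le11$ and $z\in[0,1]$. Use (G3) for the terms with $w_i\le1/2$,
and (G1) and (G2) for the others. This gives
\[
\E\,\Psi^{(j)}(z)^2\le\frac Ck\sum_{i\ge2}\frac{w_i^{2j}}{(1-zw_i)^{2j+1}}
\le C\big(M^{-2j}+k^{-1/5}M^{6j+3}\big)\le CM^{-2j}.
\]
Since $T_j\le|\Psi^{(j)}(0)|+\int_0^1|\Psi^{(j+1)}|$, (1) follows. The
coefficients of $\Psi(z)$ are at least $(3k)^{-1/2}$, so (2) follows from
(LO). For (3), take $x=M^{-2j/3}$. Then $\Prob(T_j>x)\le Cx$ by (1), and
$\Prob(|\Xi(z)|\le x+k^{-1/3})\le Cx$ by (2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}
Write $Z(\sigma)=Z_1+Z_2$, where $Z_1$ counts the zeros of $\Xi$ in
$[1-\tau,1)$ and $Z_2$ counts those in $(0,1-\tau)$.

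\emph{Zeros near $z=1$.} By Lemma~\ref{lem:est}, outside an event of
probability $O(\sqrt\tau)$ we have $|\Psi(1)|>\sqrt\tau$ and
$T_1\le1/(4\sqrt\tau)$. In that case, on $[1-\tau,1]$ the function $\Psi$ has
constant sign and $|\Psi|>\frac34\sqrt\tau>2(1-z)|\Psi'|$. It follows that
\[
\sqrt{1-z}\;\Xi(z)=k^{-1/2}+\sqrt{1-z}\;\Psi(z)
\]
is strictly monotone on $[1-\tau,1]$. It is positive at $z=1$. At $z=1-\tau$
it has the sign of $\Psi(1)$, because $\frac34\tau>k^{-1/2}$. So $Z_1=1$ if
$\Psi(1)<0$, and $Z_1=0$ otherwise. The law of $\Psi(1)$ is symmetric. Using
Lemma~\ref{lem:jensen} on the exceptional event, we obtain
\begin{equation}\label{eq:Z1}
\E Z_1=\tfrac12+O(M^5\sqrt\tau).
\end{equation}

\emph{The remaining zeros.} Suppose that $Z_2\ge j$, where $j\le10$. By
Rolle's theorem, each of $\Xi,\Xi',\dots,\Xi^{(j-1)}$ vanishes somewhere in
$(0,1-\tau)$. Repeated integration and \eqref{eq:theta} give
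$|\Xi(0)|\le T_j+k^{-1/3}$. Thus $\Prob(Z_2\ge j)\le CM^{-2j/3}$. By
Lemma~\ref{lem:jensen},
\[
\E[Z_2;\,Z_2\ge2]\le9\,\Prob(Z_2\ge2)+CM^5\,\Prob(Z_2\ge10)\le CM^{-4/3}.
\]
All zeros are simple, and $\Xi$ vanishes at an endpoint with probability
$O(k^{-1/2})$. Therefore
\[
\E Z_2=\Prob\big(\Xi(0)\,\Xi(1-\tau)<0\big)+O(M^{-4/3}).
\]

Put $A=k^{-1/2}\sum_{i\ge2}\sigma_i$ and $B=k^{-1/2}\sum_{i\ge2}\sigma_ig_i$.
By Taylor's theorem and \eqref{eq:theta},
\[
\Big|\Xi(z)-A-\frac{zB}{2M}\Big|\le T_2+k^{-1/3},\qquad z\in[0,1-\tau].
\]
Let $\kappa=(1-\tau)/(2M)$. By Lemma~\ref{lem:est}(3), outside an event of
probability $O(M^{-4/3})$, the signs of $\Xi(0)$ and $\Xi(1-\tau)$ are those
of $A$ and $A+\kappa B$.

The region $A(A+\kappa B)<0$ is the union of two convex sectors, each of angle
$\arctan\kappa$. By (G3), the covariance of $(A,B)$ is $I+O(k^{-1/3})$ and the
error in (BE) is $O(k^{-1/2})$. Hence
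\begin{equation}\label{eq:Z2}
\E Z_2=\frac{\arctan\kappa}\pi+O(M^{-4/3})=\frac1{2\pi M}+O(M^{-4/3}).
\end{equation}
By Corollary~\ref{cor:count}, $N=2^k\,\E Z(\sigma)+O(b)$, and
$b=O(2^k/\sqrt k)$. So \eqref{eq:Z1} and \eqref{eq:Z2} give
\[
N/\Nmin=1+1/(\pi M)+O(M^{-4/3}).
\]
The first assertion now follows from (G1).

\emph{Crossing curves.} We now regard $g$ as random and condition only on $M$,
assuming $|M-\sqrt{2\log k}|\le1$. Leave $g_2,\dots,g_k$ unordered, which does
not change $X_0$. They are then independent standard Gaussians conditioned to
be at most $M$.

If $\sigma$ contributes to $X_0$, then $\sigma$ is central and
$h_\sigma(\pm\sqrt M)>0$. The last condition says that
\[
\Big|\sum_{i\ge2}\sigma_i(2-g_i/M)^{-1/2}\Big|<1 .
\]
For fixed $\sigma$, the summands are independent and bounded by $1$. Each has
variance at least $1/(CM^2)$, since the derivative of $(2-x/M)^{-1/2}$ is at
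least $1/(CM)$ on $[-1,1]$. By (BE) in dimension one, the displayed event has
probability at most $CM/\sqrt k$. There are at most $2b$ central vectors, so
$\E[X\mid M]\le CbM/\sqrt k$. By Markov's inequality, $X>b\log k/\sqrt k$ has
conditional probability at most $CM/\log k$, which tends to $0$. \qed

\subsection{Dependence on the distribution}
Asymptotic minimality can fail for other natural choices of random
imperfection.

\begin{prop}
Let $g_1,g_2,\dots$ be independent and uniform on an interval, and let
$\eta=P(g_1,\dots,g_k)$. Then $N(\eta)/\Nmin\to\infty$ almost surely.
\end{prop}

\begin{proof}
We may take the interval to be $[-1,0]$. By Corollary~\ref{cor:count}, $N/2^k$
is at least the expected number of positive zeros of
$Y(t)=k^{-1/2}\sum\eps_i(t-g_i)^{-1/2}$, where $\eps$ is a uniform sign
vector. For almost every sequence $g$, the law of large numbers and the
central limit theorem show that the finite-dimensional laws of $Y$ converge to
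centred Gaussian laws with covariance
\[
c(t,t')=\int_0^1(t+a)^{-1/2}(t'+a)^{-1/2}da .
\]
As $t'\to0$ with $t$ fixed, $c(t,t')$ stays bounded and $c(t',t')\to\infty$.
So, given $n$, we can choose $t_0>\dots>t_n>0$ with consecutive correlations
at most $1/2$. In the limit, each consecutive pair of values has opposite
signs with probability at least $1/3$. Hence $\liminf N/2^k\ge n/3$ for every
$n$.
\end{proof}

\section{Concluding comments}

For the creation of spurious minima, the results separate two features of the
minimal model. The first is that a single sink appears through a single
saddle-node, next to an interval of parameters with neither sinks nor sources.
By Corollary~\ref{cor:sink}, this holds for every regular imperfection. The
second is the economical arrangement of the saddles. For large $k$, this
requires one coordinate of the imperfection to stand well apart from the
others, in the sense of Remark~\ref{rem:near}.

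Our results concern equilibria of unfoldings with regular imperfection. They
do not cover perturbations that preserve the trivial solution, for which
$\eta=0$. There the leading perturbation is linear in $\xx$, the equations no
longer separate, and we make no claim that $\Nmax$ remains an upper bound. For
even $k$, we have found the extreme values of $N$ but have not determined
which intermediate values occur.

\end{document}
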